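# Removing Gaussian Exploration Noise at a Dimension-Free Price in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods for *Constrained Reinforcement Learning* (CRL) explore by adding Gaussian noise to actions or parameters, and the noise is usually set to zero at deployment. Known bounds on the resulting loss grow with the number $d$ of noisy coordinates. We show that the unavoidable loss is governed by the number $U$ of *constraints*. First, every Gaussian hyperpolicy is a mixture of Gaussian hyperpolicies of rank at most $U$, each with *exactly* the same expected constraint costs. This needs no regularity, and the rank is optimal. Second, for $L$-smooth costs and noise variance $\sigma^2$, some deterministic policy loses at most $\frac12L\sigma^2\min\{U,d\}$ on the objective and all constraints at once. The constant $\frac12$ is optimal. Third, an annealing procedure attains loss $O(L\sigma^2U)$ from a polynomial number of trajectories that is *independent of $d$*. Finally, a similar annealing step removes the number of parameters from the sample complexity of parameter-based primal-dual training.

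## 1. Introduction

CRL seeks a policy that minimizes one expected cost while keeping $U$ others below given thresholds (Altman, 1999). In continuous control it is commonly approached with policy gradients, which explore through noise. *Action-based* (AB) methods perturb every action. *Parameter-based* (PB) methods draw the parameters of a deterministic policy from a *hyperpolicy* once per trajectory (Sehnke et al., 2010). Applications often require a deterministic controller, so the noise must be removed after training.

Montenegro et al. (2024) analyzed the usual rule, which *switches off* the noise and deploys the mean. Montenegro et al. (2025) extended the analysis to CRL and to their primal-dual method C-PG. For $G$-Lipschitz costs, switching off changes each cost by at most $G\sigma\sqrt d$, and this order is tight for that rule. The variance bound for their PB gradient estimator is also linear in the number of parameters. Large policies thus appear to be penalized both in training and in deployment.

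One may try to deploy a point other than the mean. Without constraints this is easy, because some draw from the hyperpolicy is at least as good as the average. With constraints, different draws may satisfy different constraints, and no draw need satisfy all of them. Part of the noise may therefore be needed for feasibility. We determine how large this part can be and what it costs to remove.

**Original Contribution.** Our results concern Gaussian noise. Sections 3 and 4 cover both exploration paradigms, and use no gradient domination, saddle point or Slater condition.

- In Section 3, we prove that the noise can be removed in all but $U$ directions, with no change in any constraint cost and no loss in the objective. In general, $U$ directions are needed.
- In Section 4, we show that the worst-case price of removing the remaining noise is $\frac12L\sigma^2\min\{U,d\}$ for small $\sigma$. We then give an algorithm that reaches any accuracy $\epsilon\ge50(U+2)L\sigma^2$ with $\widetilde O(U^{10}\epsilon^{-4})$ trajectories, whatever the value of $d$.
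- In Section 5, we give a PB variant of C-PG whose convergence rate is independent of the number of parameters. Combined with Section 4, it yields an end-to-end guarantee under gradient domination.

Section 6 discusses related work. The two lower bounds are proved in Appendix A.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $(\cdot)^+$ for the componentwise positive part. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\xi$ denotes a draw from it. A function is $L$-smooth if its gradient is $L$-Lipschitz. Throughout, $U\ge1$, $r:=U+1$ and $n:=U+2$.

**Constrained Markov Decision Processes.** We consider a Constrained Markov Decision Process (CMDP) with finite horizon $T$, a measurable state space and actions in $\mathbb R^{d_{\mathcal A}}$. A trajectory has cumulative costs $C=(C_0,\dots,C_U)$, normalized to lie in $[0,1]^r$. The goal is to minimize $\mathbb E C_0$ subject to $\mathbb EC_i\le b_i$ for $1\le i\le U$, where $b\in[0,1]^U$. We are given deterministic policies $\mu_\theta$, with $\theta\in\mathbb R^{d_\Theta}$.

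**Action-based and Parameter-based Exploration.** In both paradigms, a vector $x\in\mathbb R^d$ indexes a deterministic policy.

- For PB exploration, $d=d_\Theta$ and the policy is $\mu_x$. A hyperpolicy with mean $\theta$ corresponds to the center $x_0=\theta$.
- For AB exploration, $\theta$ is fixed and $d=Td_{\mathcal A}$. At step $t$, the policy adds the $t$-th block of $x$ to $\mu_\theta(s)$. The Gaussian policy with mean $\mu_\theta$ corresponds to the center $x_0=0$.

Let $J(x)=(J_0(x),\dots,J_U(x))$ be the expected cost vector of the policy $x$. We assume that $J$ is Borel. A *trajectory at $x$* returns an independent sample of $C$, with mean $J(x)$. Define
$$\bar J(m,\Sigma):=\mathbb E\,J(m+\Sigma^{1/2}\xi),\qquad \bar J(m,v):=\bar J(m,vI).$$
In both paradigms the trained stochastic controller has costs $\bar J(x_0,\sigma^2)$, and we call $\mathcal N(x_0,\sigma^2I)$ its hyperpolicy.

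**Deployment Problem.** The *deployment loss* of $x$ is
$$\operatorname{loss}(x):=\max_{0\le i\le U}\big(J_i(x)-\bar J_i(x_0,\sigma^2)\big).$$
If the hyperpolicy satisfies the constraints with slack $\operatorname{loss}(x)$, then the deterministic policy $x$ is feasible.

**Gaussian Analysis.** We use three standard facts (see Janson, 1997, for the first two).

- **(G1)** Every $f\in L^2(\gamma)$ is an orthogonal sum $\sum_{l\ge0}f^{(l)}$ of Hermite components of degree $l$. Here $f^{(0)}=\mathbb Ef(\xi)$ and $f^{(1)}(y)=\langle\mathbb E[\xi f(\xi)],y\rangle$.
- **(G2)** Let $X,Y$ be jointly Gaussian, each with law $\gamma$, and let $\|\mathbb EXY^\top\|\le\rho$. Then $\mathbb E[f^{(l)}(X)\mid Y]$ is a Hermite component of degree $l$ in $Y$, with $L^2$ norm at most $\rho^l\|f^{(l)}\|_{L^2}$. It equals $\rho^lf^{(l)}(Y)$ if $\mathbb EXY^\top=\rho I$.
- **(G3)** If $f$ is $G$-Lipschitz, then $\operatorname{Var}f(\xi)\le G^2$ (the Gaussian Poincaré inequality).

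Our algorithms repeatedly move a fraction $h$ of the variance into the mean. Given $x$, $v>0$ and $h\in(0,1)$, set
$$f(y):=J(x+\sqrt v\,y),\qquad \varphi(y):=\bar J\big(x+\sqrt{hv}\,y,(1-h)v\big)-\bar J(x,v).$$
Thus $\varphi(y)$ is the change in costs caused by a move in direction $y$. By (G2),
$$\varphi=\sum_{l\ge1}h^{l/2}f^{(l)}\quad\text{in }L^2(\gamma).\tag{1}$$

## 3. Exact Noise Reduction

In this section, we show that all but $U$ directions of the noise can be removed for free. The costs may be discontinuous in the parameters.

**Theorem 3.1 (Gaussian Carathéodory Theorem).** *For every $x_0\in\mathbb R^d$ and $\sigma>0$, there is a random pair $(m,\Sigma)$ such that:*

1. *the average of the measures $\mathcal N(m,\Sigma)$ is $\mathcal N(x_0,\sigma^2I)$;*
2. *almost surely, $\operatorname{rank}\Sigma\le U$ and $0\preceq\Sigma\preceq\sigma^2I$;*
3. *almost surely, $\bar J_i(m,\Sigma)=\bar J_i(x_0,\sigma^2)$ for all $1\le i\le U$.*

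*In particular, some fixed pair $(m,\Sigma)$ satisfies 2, 3 and $\bar J_0(m,\Sigma)\le\bar J_0(x_0,\sigma^2)$.*

*Proof.* We may assume $x_0=0$, $\sigma=1$ and $d>U$. Let $X\sim\gamma$. We reveal $X$ gradually, in directions that are uncorrelated with the constraint costs, and take the limiting posterior.

**Part I: the observations.** Fix an integer $N\ge1$ and let $h=1/N$. For $k\ge0$, observe
$$Y_k=\sqrt h\,P_kX+Z_k.$$
The $Z_k\sim\gamma$ are independent of each other and of $X$. The matrix $P_k$ is an orthogonal projection determined by $\mathcal G_k$, the $\sigma$-field generated by $Y_0,\dots,Y_{k-1}$. By Bayes' formula, the law of $X$ given $\mathcal G_k$ is $\mathcal N(m_k,\Sigma_k)$, where
$$\Sigma_k^{-1}=I+h\sum_{j<k}P_j.$$
Choose $P_k$ of rank $d-U$ so that it annihilates the $U$ vectors $\operatorname{Cov}(J_i(X),X\mid\mathcal G_k)$, $1\le i\le U$. Gram–Schmidt orthogonalization gives a measurable choice.

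**Part II: the costs barely move.** Given $\mathcal G_k$, the pair $(X,Y_k)$ is Gaussian, with $\operatorname{Cov}(Y_k)\succeq I$ and cross-covariance $\sqrt h\,\Sigma_kP_k$. Since $\Sigma_k\preceq I$, the cross-covariance of the standardized vectors has norm at most $\sqrt h$.

By the choice of $P_k$, the variable $J_i(X)$ is conditionally uncorrelated with $Y_k$. So $\mathbb E[J_i(X)\mid\mathcal G_{k+1}]$, as a function of the standardized $Y_k$, has no component of degree one. By (G2), its conditional variance is at most $h^2$. Adding the variances of the martingale increments, for every integer $t\ge1$ and $1\le i\le U$,
$$\mathbb E\big(\bar J_i(m_{tN},\Sigma_{tN})-\bar J_i(0,1)\big)^2\le tNh^2=t/N.\tag{2}$$

**Part III: the covariance shrinks.** Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\Sigma_{tN}$, and let $Q$ project onto its top $U+1$ eigenvectors. Since $I-P_j$ has rank $U$, we have $\operatorname{tr}(QP_j)\ge1$. Hence $(U+1)/s_{U+1}\ge\operatorname{tr}(Q\Sigma_{tN}^{-1})\ge t$. Therefore
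$$s_{U+1}(\Sigma_{tN})\le\frac{U+1}{t},\qquad \frac{I}{1+t}\preceq\Sigma_{tN}\preceq I.\tag{3}$$

**Part IV: letting $N\to\infty$.** We have $\mathbb E\|m_k\|^2\le d$, and the covariances are bounded. The laws of $\big(X,(m_{tN},\Sigma_{tN})_{t\ge1}\big)$ are thus tight in the product topology. Let $\big(X,(m^t,\Sigma^t)_{t\ge1}\big)$ be a subsequential limit in law. Then $X\sim\gamma$, and the matrices $\Sigma^t$ are non-increasing and satisfy (3).

The function $\bar J_i$ is continuous at positive definite covariances, because there the Gaussian law is continuous in total variation. So (2) gives
$$\bar J_i(m^t,\Sigma^t)=\bar J_i(0,1)\quad\text{almost surely, for all }t\text{ and }1\le i\le U.\tag{4}$$
Let $W$ be a bounded continuous function of the first $t$ pairs, and let $u\in\mathbb R^d$. The identity
$$\mathbb E\big[We^{\mathrm i\langle u,X\rangle}\big]=\mathbb E\big[We^{\mathrm i\langle u,m^t\rangle-u^\top\Sigma^tu/2}\big]$$
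holds for each $N$ and passes to the limit. Hence $X$ has law $\mathcal N(m^t,\Sigma^t)$ given the $\sigma$-field $\mathcal H_t$ generated by the first $t$ pairs.

**Part V: letting $t\to\infty$.** The martingale $m^t=\mathbb E[X\mid\mathcal H_t]$ converges almost surely to some $m$. The matrices $\Sigma^t$ decrease to some $\Sigma$, which satisfies statement 2 by (3).

Apply Lévy's upward theorem to $e^{\mathrm i\langle u,X\rangle}$ for rational $u$. It shows that $X$ has law $\mathcal N(m,\Sigma)$ given $\mathcal H_\infty$, which is statement 1. Applying it to $J_i(X)$ gives
$$\bar J_i(m,\Sigma)=\mathbb E[J_i(X)\mid\mathcal H_\infty]=\lim_{t\to\infty}\bar J_i(m^t,\Sigma^t).$$
With (4), this is statement 3. The last claim follows from $\mathbb E\bar J_0(m,\Sigma)=\bar J_0(0,1)$. ∎

A linear change of variables extends the theorem to any initial covariance. Hence a learner that optimizes the covariance of its hyperpolicy loses nothing by restricting it to rank $U$. With one constraint, noise along a single line in parameter space suffices.

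The rank cannot be lowered, even if the variance is allowed to grow.

**Proposition 3.2 (Rank $U$ Is Necessary).** *For all $d\ge U$ and $\sigma>0$, there is a CMDP in which every pair $(m,\Sigma)$ with $\bar J_i(m,\Sigma)\le\bar J_i(0,\sigma^2)$ for all $0\le i\le U$ has $\operatorname{rank}\Sigma\ge U$.*

## 4. Deterministic Policy Deployment

We now remove the last $U$ directions. We first determine the price of doing so (Section 4.1). We then describe an algorithm (Section 4.2) and bound its sample complexity (Section 4.3).

### 4.1 The Price of Determinism

**Assumption 4.1 (Smoothness).** *Each $J_i$, $0\le i\le U$, is $L$-smooth on $\mathbb R^d$.*

For PB exploration, this is the smoothness assumption of Montenegro et al. (2025).

**Theorem 4.2 (Price of Determinism).**

1. *(Upper bound) Under Assumption 4.1, for every $x_0$ and $\sigma$ there is $x\in\mathbb R^d$ with*
$$\operatorname{loss}(x)\le\tfrac12L\sigma^2\min\{U,d\}.$$
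2. *(Lower bound) For all $U,d\ge1$, $L>0$ and $\kappa\in(0,1)$, there is a CMDP satisfying Assumption 4.1 in which, for $x_0=0$,*
$$\liminf_{\sigma\to0}\ \sigma^{-2}\inf_{x\in\mathbb R^d}\operatorname{loss}(x)\ge\tfrac{1-\kappa}2L\min\{U,d\}.$$

*Proof.* Take the fixed pair $(m,\Sigma)$ of Theorem 3.1 and set $x=m$. Expand $J_i$ around $m$. The linear term has mean zero, so
$$|J_i(m)-\bar J_i(m,\Sigma)|\le\tfrac L2\operatorname{tr}\Sigma\le\tfrac12L\sigma^2\min\{U,d\}.$$
This proves the upper bound. The lower bound is proved in Appendix A. ∎

Table 1 compares this bound with the two obvious rules. Deploying the mean can lose order $L\sigma^2d$, even without constraints. Deploying a random draw avoids $d$, by Gaussian concentration, but can lose order $\sigma$ even for smooth costs. Appendix A gives both examples.

| Deployed policy | Bound on the loss |
|---|---|
| Mean, $G$-Lipschitz costs (Montenegro et al., 2024, 2025) | $G\sigma\sqrt d$ |
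| Mean, $L$-smooth costs | $\frac12L\sigma^2d$ |
| Random draw, $G$-Lipschitz costs (in expectation) | $G\sigma\sqrt{2\log(U+1)}$ |
| Best deterministic policy (Theorem 4.2) | $\frac12L\sigma^2\min\{U,d\}$ |
| Balanced Annealing (Theorem 4.3) | $50(U+2)L\sigma^2$ |

*Table 1: Deployment loss of different rules.*

### 4.2 Balanced Annealing

The proof of Theorem 3.1 uses $U$ gradients in $\mathbb R^d$, which we cannot afford to estimate. However, to move orthogonally to the gradients of all $r$ costs, it suffices to measure slopes along $n=r+1$ random directions. Some unit combination of these directions has zero measured slope for every cost.

A *run* of Balanced Annealing has parameters $h,K,N$. It starts at $x_0$ and uses the variances $v_k=(1-h)^k\sigma^2$. For $k=0,\dots,K-1$, it performs three steps.

1. **Directions.** Draw a $d\times n$ matrix $\Xi$ with independent columns $\xi_1,\dots,\xi_n\sim\gamma$.
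2. **Slopes.** For every cost $i$ and direction $j$, repeat the following $N$ times, independently.
   - For each sign, draw a point from $\mathcal N(x_k\pm\sqrt{hv_k}\,\xi_j,\ v_{k+1}I)$ and collect a trajectory there, with costs $C^\pm$.
   - Record a random value in $\{-1,1\}$ with mean $(C_i^+-C_i^-)/2$.

   Let $Y_{ij}$ be the average of the $N$ recorded values.
3. **Update.** By a fixed rule, choose a unit vector $u\in\mathbb R^n$ with $Yu=0$. Let $\zeta=\pm\Xi u$, with an independent fair sign, and set $x_{k+1}=x_k+\sqrt{hv_k}\,\zeta$.

The run returns one draw $\hat x$ from $\mathcal N(x_K,v_KI)$.

For accuracy $\epsilon$ and confidence $\delta$, we set
$$w=\frac{\epsilon}{50n},\qquad \ell=\log\frac2w,\qquad h=\frac{w}{600n^2\ell},\qquad K=\Big\lceil\frac \ell h\Big\rceil,\qquad N=\Big\lceil\frac K{w^2}\Big\rceil.$$
The algorithm performs $R=\lceil\log_2(2/\delta)\rceil$ independent runs. It then estimates $\bar J(x_0,\sigma^2)$ and the cost vector of each output, using $\lceil200\epsilon^{-2}\log(4r(R+1)/\delta)\rceil$ trajectories for each. It deploys the output whose estimate is closest to that of $\bar J(x_0,\sigma^2)$ in the maximum norm.

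### 4.3 Sample Complexity

**Theorem 4.3 (Sample Complexity of Deployment).** *Under Assumption 4.1, let $50(U+2)L\sigma^2\le\epsilon\le1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Balanced Annealing deploys a deterministic policy $\hat x$ with*
$$\|J(\hat x)-\bar J(x_0,\sigma^2)\|_\infty\le\epsilon.$$
*It uses $O\big(n^{10}\epsilon^{-4}\log^4(n/\epsilon)\log^2(2/\delta)\big)$ trajectories, where the hidden constant is absolute.*

*Proof.* By increasing $L$, we may assume $L\sigma^2=w$. Then
$$\sum_kLhv_k\le w.\tag{5}$$
Each $J_i$ is $L$-smooth with values in $[0,1]$, so $0\le J_i(x-\nabla J_i(x)/L)\le1-\|\nabla J_i(x)\|^2/(2L)$. Hence $J_i$ is $\sqrt{2L}$-Lipschitz.

**Part I: expanding one step.** Fix a step $k$, condition on the past, and apply (1) at $(x_k,v_k)$. By (G3), $\operatorname{Var}f_i\le2Lv_k$. Let $y\mapsto My$, with $M\in\mathbb R^{r\times d}$, be the degree-one component of $\varphi$. Define $q$ and $c$ by
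$$\varphi(y)=My+q(y),\qquad \tfrac12\big(\varphi(y)-\varphi(-y)\big)=My+c(y).$$
The function $q$ has only components of degree at least two, and $c$ has only components of degree at least three. By (1),
$$\mathbb Eq_i(\xi)=0,\quad\mathbb E\nabla q_i(\xi)=0,\quad\mathbb Eq_i(\xi)^2\le2Lv_kh^2,\quad\mathbb Ec_i(\xi)^2\le2Lv_kh^3.\tag{6}$$
The second identity uses $\mathbb E\nabla q_i(\xi)=\mathbb E[\xi q_i(\xi)]$. Moreover, $q_i$ is $\beta$-smooth with $\beta:=Lhv_k$.

**Part II: an ideal run.** Given $\Xi$, the recorded values are independent. Those for the pair $(i,j)$ have mean
$$a_{ij}=(M\xi_j)_i+c_i(\xi_j)\in[-\tfrac12,\tfrac12].$$
Define the *ideal run* by replacing this mean with $a'_{ij}$, the projection of $(M\xi_j)_i$ onto $[-\frac12,\frac12]$. Both $|a_{ij}-a'_{ij}|$ and $|(M\xi_j)_i-a'_{ij}|$ are at most $|c_i(\xi_j)|$.

The Kullback–Leibler divergence between $\{-1,1\}$-valued variables with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. Here this is at most $\frac43(a-a')^2$. By the chain rule, (5) and (6), the divergence between the real and ideal runs is at most
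$$\sum_krnN\cdot\tfrac43\cdot2Lv_kh^3\le\tfrac83n^2Nh^2w\le\tfrac{32}3\,\frac{n^2\ell h}{w}\le\frac1{50},$$
where we used $N\le4\ell/(hw^2)$. By Pinsker's inequality, the laws of the two outputs are within $1/10$ in total variation. In Parts III and IV we study the ideal run.

**Part III: comparison with a Gaussian step.** Let $P$ project onto the row space of $M$, so that $\operatorname{rank}P\le r$. In the ideal run, $u$ depends on $\Xi$ only through $P\Xi$, which is independent of $(I-P)\Xi$. Since $\|u\|=1$, we get $(I-P)\zeta\sim\mathcal N(0,I-P)$.

Take a fresh $\xi''\sim\gamma$ and define
$$\xi':=(I-P)\zeta+P\xi''\sim\gamma,\qquad e:=\zeta-\xi'=P\zeta-P\xi''.$$
A standard Gaussian matrix with at most $r$ rows and $n$ columns has expected operator norm at most $\sqrt r+\sqrt n$ (Davidson and Szarek, 2001). With (G3), this gives $\mathbb E\|P\Xi\|^2\le(\sqrt r+\sqrt n)^2+1\le4n$. Therefore $\mathbb E\|e\|^2\le5n$.

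The change in costs at step $k$ is
$$\varphi(\zeta)=M\zeta+q(\xi')+\big(q(\zeta)-q(\xi')\big).\tag{7}$$
To bound the last term, let $S_i:=\|P\nabla q_i(\xi')\|$. Since $e$ lies in the range of $P$,
$$|q_i(\zeta)-q_i(\xi')|\le S_i\|e\|+\tfrac\beta2\|e\|^2.$$
The derivative of $q_i$ in any unit direction has mean zero and is $\beta$-Lipschitz. So (G3) gives $\mathbb ES_i\le\beta\sqrt r$. The variable $S_i$ is itself a $\beta$-Lipschitz function of $\xi'$, so $\operatorname{Var}S_i\le\beta^2$. From
$$\max_iS_i\le\beta\sqrt r+\Big(\sum_i(S_i-\mathbb ES_i)^2\Big)^{1/2}$$
we obtain $\mathbb E\max_iS_i^2\le4r\beta^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|q(\zeta)-q(\xi')\|_\infty\le2\beta\sqrt{5rn}+\tfrac52n\beta\le7nLhv_k.\tag{8}$$

**Part IV: summing the steps.** The difference $J(\hat x)-\bar J(x_0,\sigma^2)$ is the sum of (7) over $k$, plus the error of the final draw. We bound the four contributions.

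- The terms $M\zeta$ are martingale differences, because of the fair sign. Since $Yu=0$, we have $\|M\zeta\|\le\|M\Xi-Y\|_F$. Each entry of $M\Xi-Y$ has second moment at most $1/N+2Lv_kh^3$. The sum over $k$ thus has second moment at most $rn(w^2+2h^2w)\le2n^2w^2$.
- The terms $q(\xi')$ are martingale differences by (6). Their sum has second moment at most $2rhw\le w^2$.
- By (5) and (8), the sum of the terms $q(\zeta)-q(\xi')$ has expected maximum norm at most $7nw$.
- We have $v_K\le\sigma^2e^{-\ell}=\sigma^2w/2$. By (G3), $\mathbb E\|J(\hat x)-\bar J(x_K,v_K)\|^2\le2rLv_K\le rw^2$.

Altogether,
$$\mathbb E\|J(\hat x)-\bar J(x_0,\sigma^2)\|_\infty\le(\sqrt2\,n+1+7n+\sqrt r)\,w\le10nw=\epsilon/5.$$

**Part V: selection.** By Markov's inequality and Part II, a real run has error at most $0.8\epsilon$ with probability at least $\frac34-\frac1{10}>\frac12$. So some run achieves this, except with probability $\delta/2$.

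By Hoeffding's inequality, all $R+1$ estimated vectors are accurate to $\epsilon/20$ in the maximum norm, except with probability $\delta/2$. Each estimated error is then accurate to $\epsilon/10$, and the selected output has error at most $\epsilon$.

One run uses $2rnNK=O(n^6\ell^4w^{-4})$ trajectories, which gives the stated count. ∎

The algorithm observes only the cumulative costs of its trajectories. It applies after any training method and does not require the hyperpolicy to be near-optimal.

## 5. Dimension-Free Parameter-Based Training

Identity (1) also helps during training. A noisy gradient step perturbs the mean in all $d$ coordinates, and the usual analysis pays for each of them. We instead treat this perturbation as exploration noise that has already been drawn, and subtract its variance from that of the hyperpolicy.

### 5.1 An Annealed Variant of C-PG

For $\omega\in(0,1]$ and $y=(y_0,\dots,y_U)$, let
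$$H(y):=y_0+\frac{\|(y_{1:U}-b)^+\|^2}{2\omega},\qquad\lambda(y):=\frac{(y_{1:U}-b)^+}{\omega},\qquad g(y):=\nabla H(y)=(1,\lambda(y)).$$
The function $\Phi(x,v):=H(\bar J(x,v))$ is the primal function of the ridge-regularized Lagrangian of Montenegro et al. (2025). The map $g$ is $\omega^{-1}$-Lipschitz, and $\|g(y)\|_1\le r/\omega$ on $[0,1]^r$.

Given $\epsilon\in(0,1]$ and $K\ge1$, set
$$\tau=\frac{\epsilon\omega}{4r},\qquad h=\frac\tau K,\qquad\rho=2\sqrt h,\qquad v_k=(1-h)^k\sigma^2.$$
Note that $\rho\le1$, and $v_k\ge\sigma^2/2$ for $k\le K$. Let $z_0$ be the average cost vector of $\lceil1/\tau\rceil$ trajectories from the initial hyperpolicy. Iteration $k$ has two steps.

**Primal Update.** Draw $\xi\sim\gamma$ and collect trajectories at $x_k\pm\sqrt{v_k}\,\xi$, with costs $C^\pm$. Draw $s\in\{-1,1\}$ with mean $\frac\omega r\langle g(z_k),C^--C^+\rangle$. Set $x_{k+1}=x_k+s\sqrt{hv_k}\,\xi$.

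**Dual Update.** Collect one trajectory from the hyperpolicy $\mathcal N(x_{k+1},v_{k+1}I)$, with costs $C$. Set $z_{k+1}=(1-\rho)z_k+\rho C$.

The multipliers are $\lambda(z_k)$. The method returns $(x_k,v_k)$ for $k$ uniform on $\{0,\dots,K-1\}$.

### 5.2 Convergence Analysis

Let $\Phi_*$ be the infimum of $\Phi$ over $\mathbb R^d\times[\sigma^2/2,\sigma^2]$, and let $\Delta:=\Phi(x_0,\sigma^2)-\Phi_*$. Note that $\Delta\le r/\omega$.

**Theorem 5.1 (Dimension-Free Convergence).** *For any Borel $J$ with values in $[0,1]^r$, the returned pair $(x,v)$ satisfies*
$$\mathbb E\,\Phi(x,v)\le\Phi(x_0,\sigma^2)+\epsilon,\qquad\mathbb E\|\nabla_x\Phi(x,v)\|^2\le\frac{4r^{3/2}(\Delta+\epsilon)}{\sigma^2\omega^{3/2}\sqrt{\epsilon K}}.$$

*Proof.* Write $F_k=\bar J(x_k,v_k)$ and $e_k=z_k-F_k$. Let $\mathbb E_k$ denote expectation given the first $k$ iterations.

**Part I: the drift of the costs.** Apply (1) at $(x_k,v_k)$, so that $F_{k+1}-F_k=\varphi(s\xi)$. The mean of $s$ given $\xi$ is
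$$o(\xi)=-\frac{2\omega}r\sum_{l\text{ odd}}\langle g(z_k),f^{(l)}(\xi)\rangle.$$
Since $o$ is odd, $s\xi$ has density $1+o\le2$ with respect to $\gamma$. Set
$$\eta:=\frac{\rho\omega}r,\qquad\Gamma:=\sum_{l\text{ odd}}h^{(l-1)/2}\,\mathbb E\big[f^{(l)}(\xi)f^{(l)}(\xi)^\top\big].$$
The matrix $\Gamma$ is positive semidefinite, and $\|\Gamma\|\le\operatorname{tr}\Gamma\le r$. By (1), orthogonality and $\operatorname{Var}f_i\le\frac14$,
$$\mathbb E_k[F_{k+1}-F_k]=-\eta\,\Gamma g(z_k),\qquad\mathbb E_k\|F_{k+1}-F_k\|^2\le hr.\tag{9}$$
Let $A_k=g(F_k)^\top\Gamma g(F_k)$ and $B_k=g(z_k)^\top\Gamma g(z_k)$. Since $\mathbb E[\xi f_i(\xi)]=\sqrt{v_k}\,\nabla_x\bar J_i(x_k,v_k)$, the term $l=1$ of $\Gamma$ gives
$$A_k\ge v_k\|\nabla_x\Phi(x_k,v_k)\|^2.\tag{10}$$

**Part II: a potential function.** As $g$ is $\omega^{-1}$-Lipschitz,
$$2g(F_k)^\top\Gamma g(z_k)\ge A_k+B_k-r\|e_k\|^2/\omega^2.$$
Smoothness of $H$ and (9) then yield
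$$\mathbb E_kH(F_{k+1})\le H(F_k)-\frac\eta2(A_k+B_k)+\frac\rho{2\omega}\|e_k\|^2+\frac{hr}{2\omega}.$$
Next,
$$e_{k+1}=(1-\rho)\big(e_k-(F_{k+1}-F_k)\big)+\rho(C-F_{k+1}),$$
and the last term is centered given the primal update. By convexity, $(1-\rho)^2\|e+y\|^2\le(1-\rho)\|e\|^2+\|y\|^2/\rho$. We apply this with $y=\eta\Gamma g(z_k)$, for which $\|y\|^2\le\eta^2rB_k$, and obtain
$$\mathbb E_k\|e_{k+1}\|^2\le(1-\rho)\|e_k\|^2+\frac{\eta^2r}{\rho}B_k+hr+\rho^2r.$$
Let $\mathcal P_k:=H(F_k)+\|e_k\|^2/(2\omega)$. Since $\eta r=\rho\omega$ and $\rho^2=4h$, the two inequalities combine into
$$\mathbb E_k\mathcal P_{k+1}\le\mathcal P_k-\frac{\omega\sqrt h}{r}A_k+\frac{3hr}\omega.$$

**Part III: summing the steps.** We have $\mathbb E\mathcal P_0\le\Phi(x_0,\sigma^2)+r\tau/\omega$ and $4r\tau/\omega=\epsilon$. Thus $\mathbb E\mathcal P_k\le\Phi(x_0,\sigma^2)+\epsilon$ for all $k\le K$, which proves the first claim. Since $\mathcal P_K\ge\Phi_*$,
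$$\frac1K\sum_{k<K}\mathbb EA_k\le\frac{r(\Delta+\epsilon)}{\omega\sqrt{\tau K}}.$$
The second claim follows from (10), $v_k\ge\sigma^2/2$ and the value of $\tau$. ∎

To obtain global optimality, we use the gradient domination condition of Montenegro et al. (2025), with exponent one and no bias. We impose it only on a sublevel set. It cannot hold everywhere for a non-constant bounded smooth function, because such a function has nearly stationary points of nearly maximal value (see Masiha et al., 2026, for a related observation).

Let $\mathcal L(x,v,\lambda):=\bar J_0(x,v)+\langle\lambda,\bar J_{1:U}(x,v)-b\rangle$. Assume that some hyperpolicy of variance $\sigma^2$ is feasible, and let $J^*_\sigma$ be the infimum of $\bar J_0(\cdot,\sigma^2)$ over such hyperpolicies.

**Corollary 5.2 (Training Followed by Deployment).** *Let Assumption 4.1 hold and set $\omega=\epsilon^2$. Suppose there is $\alpha>0$ such that, whenever $v\in[\sigma^2/2,\sigma^2]$ and $\Phi(x,v)-\Phi_*\le8(\Delta+\epsilon)$, the multiplier $\lambda=\lambda(\bar J(x,v))$ satisfies*
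$$\|\nabla_x\mathcal L(x,v,\lambda)\|\ge\alpha\Big(\mathcal L(x,v,\lambda)-\inf_{x'}\mathcal L(x',v,\lambda)\Big).$$
*Then, with probability at least $2/3$, training followed by Balanced Annealing returns a deterministic policy $\hat x$ with*
$$\max\Big\{J_0(\hat x)-J^*_\sigma,\ \max_{1\le i\le U}\big(J_i(\hat x)-b_i\big)\Big\}\le3\epsilon+50(U+2)L\sigma^2.$$
*The number of trajectories is polynomial in $U$, $1/\epsilon$, $1/\sigma$ and $1/\alpha$, and is independent of $d$.*

*Proof.* Choose $K$ so that the gradient bound in Theorem 5.1 is at most $(\alpha\epsilon)^2/8$. By Markov's inequality, with probability at least $3/4$ the returned pair lies in the sublevel set and satisfies $\|\nabla_x\mathcal L(x,v,\lambda)\|=\|\nabla_x\Phi(x,v)\|\le\alpha\epsilon$.

A hyperpolicy of variance $\sigma^2$ is a mixture of hyperpolicies of variance $v$. Hence $\inf_{x'}\mathcal L(x',v,\lambda)\le J^*_\sigma$, and
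$$\bar J_0(x,v)+\epsilon^{-2}\|(\bar J_{1:U}(x,v)-b)^+\|^2=\mathcal L(x,v,\lambda)\le J^*_\sigma+\epsilon\le2.$$
The objective gap is therefore at most $\epsilon$, and every violation is at most $\sqrt2\,\epsilon$.

Now apply Theorem 4.3 to $\mathcal N(x,vI)$, with accuracy $\epsilon+50nL\sigma^2$ and $\delta=1/12$. If this accuracy exceeds one, the claim is trivial. ∎

The comparator here is the best hyperpolicy of variance $\sigma^2$. The best deterministic policy can be better if it is very sensitive to parameter noise. This gap may depend on $d$, and the corollary does not bound it.

## 6. Related Work

**Deterministic Policies in CMDPs.** Montenegro et al. (2024, 2025) bound the loss of deploying the mean. Theorems 4.2 and 4.3 show that, for smooth costs, the explicit dependence on $d$ comes from that choice of deployed point. In finite CMDPs, an optimal policy needs at most $U$ randomizations (Ross, 1989; Altman, 1999). Theorem 3.1 is a counterpart for Gaussian hyperpolicies over an arbitrary policy class, where the feasible set is no longer a polytope. In atomless CMDPs, the class of all deterministic policies suffices (Feinberg and Piunovskiy, 2019), and Rozada et al. (2025) optimize over that class. Our results need no atomlessness, and PB deployment stays in the given parametric class. The recent last-iterate methods of Lu et al. (2026) return stochastic policies.

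**Localization and Rounding.** The proof of Theorem 3.1 uses the stochastic localization of Eldan (2013), in the Bayesian form of El Alaoui and Montanari (2022). The closest earlier result is that of Klartag (2018), to whom the idea of steering this process away from a few gradients is due. He decomposes a complex Gaussian into low-rank Gaussians centered on the zero set of a holomorphic map. Here we steer by the smoothed costs and pass to a weak limit, which handles arbitrary bounded measurable real functions.

The localization lemma of Lovász and Simonovits (1993), extended to several constraints by Fradelizi and Guédon (2006), gives low-dimensional measures that are log-concave but generally not Gaussian. Random walks orthogonal to constraints are also used in discrepancy theory (Lovett and Meka, 2015). For separable costs, errors proportional to the number of constraints are familiar from the Shapley–Folkman lemma (Aubin and Ekeland, 1976). Theorem 4.2 needs no separability. Carathéodory's theorem alone does not give it, since the $U+1$ policies it produces may be at mutual distance of order $\sigma\sqrt d$.

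**Dimension in Gradient-Free Optimization.** Standard rates for Gaussian smoothing grow with $d$ (Nesterov and Spokoiny, 2017). Such growth is unavoidable when competing with the unsmoothed optimum (Shamir, 2013). Salimans et al. (2017) argued informally that evolution strategies depend on an intrinsic dimension. Malladi et al. (2023) and Peng et al. (2026) replace $d$ by a bound on the effective rank or trace of the curvature. Theorem 5.1 concerns the smoothed objective and assumes no such bound. Its dual update is the moving-average device of compositional optimization (Wang et al., 2017).

## 7. Conclusion

A constrained problem needs Gaussian noise in at most as many directions as it has constraints. For smooth costs, removing those directions costs at most $\frac12L\sigma^2U$. Both statements are sharp in the worst case when $d\ge U$. Moving variance gradually from the hyperpolicy into its mean gives deployment and training procedures whose sample complexity does not involve the number of parameters.

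We do not claim that the exponents of $U$ and $\epsilon$ in these sample complexities are optimal. It remains open whether deployment is possible with $\widetilde O(\mathrm{poly}(U)\,\epsilon^{-2})$ trajectories, and which non-Gaussian noise models have a dimension-free price.

## Appendix A. Omitted Proofs

Any Borel $J:\mathbb R^d\to[0,1]^r$ arises from a CMDP with one state, $T=1$, policies $\mu_\theta\equiv\theta$, and cost vector $J(a)$ for action $a$. In this CMDP, AB and PB exploration coincide. It therefore suffices to construct $J$.

Let $D=\min\{U,d\}$, and define
$$\psi_i(x)=\tanh x_i\quad(1\le i\le D),\qquad\psi_0=-\sum_{i=1}^D\psi_i.$$
These functions are odd and sum to zero. Consequently,
$$\max_{0\le i\le D}\psi_i(x)\ge\frac1D\max_{1\le j\le D}|\tanh x_j|.\tag{11}$$

**Proof of Proposition 3.2.** By scaling, take $\sigma=1$. Our costs depend only on the first $U$ coordinates, and taking a marginal does not increase the rank. So we may take $d=D=U$.

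Let $p(x)=(\|x\|^2-U-2)^2$. Under a centered Gaussian with covariance $I+E$,
$$\mathbb Ep=(\operatorname{tr}E-2)^2+2\operatorname{tr}\big((I+E)^2\big)=2U+4+(\operatorname{tr}E)^2+2\operatorname{tr}(E^2).\tag{12}$$
For $k\ge1$, consider the bounded functions $f_{k,i}=\min\{p,k\}+k\psi_i$. Their means under $\gamma$ are at most $2U+4$. We claim that, for some $k$, no Gaussian with singular covariance gives all of them mean at most $2U+4$. Rescaling these functions affinely into $[0,1]$ then proves the proposition.

Suppose instead that such a Gaussian $\nu_k$ exists for every $k$. Averaging over $i$ gives $\int\min\{p,k\}\,d\nu_k\le2U+4$, so the sequence $(\nu_k)$ is tight. Since $p\ge0$, we also have $\int\psi_i\,d\nu_k\le(2U+4)/k$.

A subsequence converges weakly to a Gaussian $\nu$. The covariances converge along it, so the covariance of $\nu$ is singular. The integrals $\int\psi_i\,d\nu$ are non-positive and sum to zero, so they all vanish.

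For any centered real Gaussian $Z$, the map $a\mapsto\mathbb E\tanh(a+Z)$ is odd and strictly increasing. Hence $\nu$ is centered. By weak convergence followed by monotone convergence, $\int p\,d\nu\le2U+4$. Then (12) forces the covariance of $\nu$ to be $I$, a contradiction. ∎

**Proof of Theorem 4.2 (Lower Bound).** Set
$$L'=(1-\kappa)L,\qquad a=\min\Big\{\kappa L,\frac1{4D}\Big\},\qquad t=\min\Big\{\frac12,\frac a{2LD^2}\Big\}.$$
For $0\le i\le D$, define
$$J_i(x)=\frac12+a\psi_i(x)-L't^2\sum_{j=1}^D\Big(1-\cos\frac{x_j}t\Big),$$
and let $J_i=J_0$ for $i>D$. The second term has absolute value at most $1/4$, and the third at most $1/8$. So $J_i$ takes values in $[0,1]$. Its Hessian is diagonal with entries bounded by $a+L'\le L$, so Assumption 4.1 holds.

Since $t\le\frac12$, every real $y$ satisfies
$$1-\cos(y/t)\le\frac{\min\{|y|,1\}}t\le\frac{2|\tanh y|}t.$$
The third term of $J_i$ is therefore at most $2LtD\max_j|\tanh x_j|\le\frac aD\max_j|\tanh x_j|$ in absolute value. By (11), $\max_iJ_i(x)\ge\frac12$ for every $x$.

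On the other hand, for every $i$,
$$\bar J_i(0,\sigma^2)=\tfrac12-L't^2D\big(1-e^{-\sigma^2/(2t^2)}\big).$$
Hence $\inf_x\operatorname{loss}(x)\ge L't^2D\big(1-e^{-\sigma^2/(2t^2)}\big)$. Dividing by $\sigma^2$ and letting $\sigma\to0$ gives $L'D/2$. ∎

This construction also gives the examples mentioned in Section 4.1. At a random draw $x=\sigma\xi$, the cosine term has mean $O(\sigma^2)$, while (11) contributes order $\sigma$. So a random draw has expected loss of order $\sigma$. If we drop the terms $\psi_i$ and sum the cosines over all $d$ coordinates, with $t$ small enough, the mean has loss $(1+o(1))L'\sigma^2d/2$ as $\sigma\to0$.
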